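# Entrainment of Type 1 Oscillators by a Slightly Unsteady Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Sander's model of Sakaguchi–Kuramoto oscillators with phase delay $\pi/2$, in which each oscillator drives all the slower ones. The fastest oscillator is known to entrain $\mathrm{int}(k)$ others, where $k$ is the ratio of the coupling to the frequency spacing. We ask how many it entrains when its own frequency is modulated sinusoidally with a small amplitude $\epsilon$, in units of the coupling. For modulation frequencies of order $\ln(1/\epsilon)$, $k$ at least of order $\ln^2(1/\epsilon)$, and almost all initial phases, we find the asymptotic position of the first oscillator that slips without bound. At the most damaging such frequency, the entrained group has at most $\big((11+5\sqrt5)/8+o(1)\big)\ln^2(1/\epsilon)$ members, however large $k$ is. Conversely, if $k\gg\ln^2(1/\epsilon)$ and the system starts in its locked state, the first $(2-o(1))\ln^2(1/\epsilon)$ oscillators withstand every disturbance of size $\epsilon$. The results are proved for the full nonlinear equations.

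## I. Introduction

In this paper we ask how steady a leading oscillator must be in order to entrain a large group. We use the model of Sander [1], which was abstracted from a study of learning in networks of neurons [2]. It is a Sakaguchi–Kuramoto system [3],

$$\dot\theta_l=\omega_0-l\Delta-K\sum_{j<l}\sin(\theta_l-\theta_j+\alpha),\tag{1}$$

in which drive passes only from fast oscillators to slow ones. The cases $\alpha=\pi/2$ and $\alpha=0$ are called Type 1 and Type 2.

For Type 1, Sander proved that the leader entrains $N_e=\mathrm{int}(k)$ oscillators, where $k=K/\Delta$. He also proved linear stability for non-integer $k$, one oscillator at a time. Thus arbitrarily large groups can be entrained by making the frequencies close enough.

This conclusion depends on the leader being perfectly steady. We show that a modulation of its frequency, of relative size $\epsilon$ and at a suitable rate, limits the group to about $2.77\ln^2(1/\epsilon)$ oscillators for every $k$. Equivalently, the disturbance that the whole group can tolerate is exponentially small in $\sqrt k$.

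The mechanism is convective instability, in which a disturbance decays at each site but grows as it is passed along. This idea is well established [4, 5]. The closest work we know is that of Zankoc et al. [6]. They calculated the linear amplification of noise in a one-way chain of Ginzburg–Landau oscillators, and simulated the resulting loss of synchrony. Related effects on directed networks are studied in [7]. Sandstede and Scheel [8] proved that a convectively unstable state of a reaction–diffusion equation can have an exponentially small basin. Almost global convergence for undisturbed acyclic Kuramoto networks is treated in [9].

Here each oscillator feels all of its predecessors, and the amplification is a stretched exponential in the size of the group. Moreover, amplification alone does not show that entrainment is lost, since the wave might saturate with all phase differences bounded. Our main step is to exclude saturation. We do this by following the area that the order parameter sweeps out in one period.

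## II. Model Definition

We put $\alpha=\pi/2$ in Eq. (1), measure time in units of $1/K$, and rotate with frequency $\omega_0$. With disturbances $f_l$ added, the equations are

$$\dot\theta_l=-\frac lk-\sum_{j<l}\cos(\theta_l-\theta_j)+f_l(t),\qquad l=0,1,2,\dots\tag{2}$$

No oscillator affects its predecessors, so we may take the sequence to be infinite. We allow $k=\infty$, the case of identical oscillators.

Our main case is a *modulated leader*: $f_0=\epsilon\cos\nu t$ and $f_l=0$ for $l\ge1$. After a constant rotation,

$$\theta_0(t)=(\epsilon/\nu)\sin\nu t.\tag{3}$$

Phases are real numbers, not reduced modulo $2\pi$. We define $N_e$ to be the largest $n$ such that $\theta_l-\theta_0$ is bounded on $t\ge0$ for every $l\le n$. Oscillator $N_e+1$ therefore makes infinitely many phase slips. "Almost all initial phases" refers to independent uniform phases.

## III. Results

### A. Sinusoidal modulation

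For $0\le s\le k$ define

$$a(s)=\sqrt{\Big(1+\frac1k\Big)s\Big(1-\frac sk\Big)},\qquad \gamma(s)=\frac{1}{a(s)}\,\mathrm{Im}\Big(1-\frac{ia(s)}\nu\Big)^{-1/2},\qquad \Gamma(n)=\int_0^n\gamma(s)\,ds.\tag{4}$$

Square roots take their principal values. Put $\lambda=\ln(\nu^2/\epsilon)$, and let $n_*$ be the largest real $n\le k$ with $\Gamma(n)\le\lambda$.

**Result 1.** *Fix $Q>1$ and $0<\eta<1/4$. Let $\lambda\to\infty$ with $1/Q\le\nu/\lambda\le Q$ and $\lambda^2/Q\le k\le\infty$. For a modulated leader and almost all initial phases,*

$$N_e=(1+o(1))\,n_*.\tag{5}$$

*If in addition $n_*\le(1-\eta)k$, then for large $\lambda$*

$$|N_e-n_*|\le C(Q,\eta)\,\lambda.\tag{6}$$

In this regime $\lambda\sim\ln(1/\epsilon)$, and $n_*$ is of order $\lambda^2$.

For $k=\infty$ the integral is elementary: $\Gamma(n)=4\nu\big(\mathrm{Re}\sqrt{1-i\sqrt n/\nu}-1\big)$. Solving $\Gamma(n)=\lambda$ gives

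$$N_e=\frac{\lambda(\lambda+4\nu)^2(\lambda+8\nu)}{64\nu^2}+O(\lambda).\tag{7}$$

With $b=1+\lambda/(4\nu)$, the main term is $\lambda^2b^2(b+1)/[4(b-1)]$. At fixed $\lambda$ this is smallest when $b^2=b+1$, that is, when $b$ is the golden ratio. Hence the choice $\nu=\frac{1+\sqrt5}{8}\ln(1/\epsilon)$ gives, for almost all initial phases,

$$N_e\le\Big(\frac{11+5\sqrt5}{8}+o(1)\Big)\ln^2\frac1\epsilon.\tag{8}$$

We will see that Eq. (8) holds *uniformly in $k$*, with equality when $k\gg\ln^2(1/\epsilon)$.

### B. Arbitrary disturbances

No other disturbance is much more damaging. Let $\phi_l$ be the stable locked phases of the undisturbed model, with $\phi_0=0$. Put

$$G(n)=\sqrt{k/2}\,\arcsin\sqrt{n/k},$$

which means $\sqrt{n/2}$ when $k=\infty$.

**Result 2.** *There is an absolute constant $C$ with the following property. Let $n$ be an integer with $2\le n\le k-1$. Suppose that for $0\le l\le n$ we have $\theta_l(0)=\phi_l$, and that the $f_l$ are continuous with*

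$$|f_l(t)|\le n^{-C}e^{-G(n)}.\tag{9}$$

*Then $|\theta_l-\theta_0-\phi_l|\le1/n$ for all $l\le n$ and $t\ge0$.*

For $k\gg\ln^2(1/\epsilon)$, this protects $(2-o(1))\ln^2(1/\epsilon)$ oscillators against all disturbances of size $\epsilon$. The constant in Eq. (8) is $2.77\ldots$

For large finite $k$, the oscillators $l\le k-1$ withstand all disturbances of size $e^{-c\sqrt k}$ if $c>\pi/\sqrt8\approx1.11$. On the other hand, take $\nu=\sqrt k/6$ in Result 1. A modulation of size $e^{-c\sqrt k}$ then shortens the group by a positive fraction whenever

$$0<c<\int_0^\pi\mathrm{Im}(1-3i\sin s)^{-1/2}\,ds\approx0.97.$$

## IV. Analytical Treatment

We first calculate the linear response, which gives Result 2. We then follow the nonlinear response until its amplitude is a small constant. Finally, we show that from there entrainment can continue for only $O(\lambda)$ more oscillators.

We write $z_l=e^{i\theta_l}$ and $Z_l=\sum_{j<l}z_j$, so the sum in Eq. (2) is $\mathrm{Re}(Z_l\bar z_l)$. The letters $c,C$ denote positive constants that may change from line to line. The notation $X\asymp Y$ means $cY\le X\le CY$.

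### A. Locked phases

It is shown in [1] that, for $1\le l<k$, the stable locked state satisfies

$$|Z_l|^2=r_l^2\equiv l-\frac{l(l-1)}k,\qquad \mathrm{Re}(Z_l\bar z_l)=-\frac lk,\qquad \mathrm{Im}(Z_l\bar z_l)>0.$$

The same computation applies when $k=\infty$. Put $a_l=a(l)$. Since $r_l^2-l^2/k^2=a_l^2$, we have $Z_le^{-i\phi_l}=-l/k+ia_l$. With $\delta_l=\phi_l-\phi_{l+1}$, the relation $Z_{l+1}=Z_l+z_l$ becomes

$$e^{i\delta_l}\Big(1-\frac lk+ia_l\Big)=-\frac{l+1}k+ia_{l+1}.\tag{10}$$

Taking arguments,

$$\delta_l=\arctan\frac{1-l/k}{a_l}+\arctan\frac{(l+1)/k}{a_{l+1}}.\tag{11}$$

For $1\le l\le k-2$ we have $a_l,a_{l+1}\ge c$, $|a_{l+1}^2-a_l^2|\le C$ and $1/k\le Ca_l^{-2}$. Therefore, with absolute constants,

$$a_{l+1}-a_l=O(a_l^{-1}),\qquad\delta_l=a_l^{-1}+O(a_l^{-3}).\tag{12}$$

These formulas also explain two numerical observations in [1]. Eq. (11) is unchanged by $l\to k-1-l$, and Eq. (12) gives the scaling function $F(x)=1/\sqrt{x(1-x)}$ for the phase differences.

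### B. Periodic solutions

Consider the modulated leader. A *periodic solution of length $n$* is a solution $\theta_1,\dots,\theta_n$ consisting of real functions of period $T=2\pi/\nu$. Brackets $\langle\cdot\rangle$ denote the average over a period. We call the solution *stable* if $\langle\mathrm{Im}(Z_l\bar z_l)\rangle>0$ for $1\le l\le n$. We need three facts.

*(i) If $\theta_1,\dots,\theta_n$ are bounded, their limit set contains a periodic solution of length $n$.*

This is a triangular version of Massera's theorem [10]. The time-$T$ map preserves the lexicographic order on $\mathbb R^n$, since solutions that agree in their first $l-1$ components obey the same scalar equation in the next. The limit set of a bounded orbit is compact and is mapped onto itself. Its lexicographically largest point is therefore fixed.

*(ii) A stable periodic solution attracts almost all initial phases, modulo $2\pi$.*

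Suppose that the predecessors of oscillator $l$ converge to the periodic solution. The limiting equation for $z_l$ is a Riccati equation, so its time-$T$ map is a Möbius map of the circle [11]. This map has a fixed point with multiplier $\exp(-T\langle\mathrm{Im}(Z_l\bar z_l)\rangle)<1$. It therefore has exactly one other fixed point, which is repelling, and all remaining points are attracted to the first.

The actual maps over successive periods converge to this map in $C^1$. Take a small arc around the repelling point on which they are eventually uniformly expanding. At most one orbit stays in this arc at all late times. Every other orbit is outside it at arbitrarily late times, and so converges to the attracting point. The claim follows by induction on $l$ and Fubini's theorem.

*(iii) Every periodic solution of length $n$ obeys the sum rule*

$$\langle|Z_l|^2\rangle=l-\frac{l(l-1)}k,\qquad 1\le l\le n+1.\tag{13}$$

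Indeed, $|Z_1|=1$, and Eq. (2) gives $|Z_{l+1}|^2-|Z_l|^2=1-2l/k-2\dot\theta_l$ for $l\ge1$. Averaging proves Eq. (13), which extends Sander's formula for $r_l^2$. Taking $l=n+1$ shows that $n\le k$. By (i), we always have $N_e\le k$.

### C. Linear response

Put $\theta_l=\phi_l+x_l$, and define a real vector $U_l=(w_l,y_l)$ by

$$Z_le^{-i\phi_l}=-l/k+ia_l+i(w_l+iy_l).$$

Let $R(\delta)$ be rotation by $\delta$. When only the leader is disturbed, the exact equations are

$$\begin{aligned}(\partial_t+a_l)x_l&=y_l+(l/k+y_l)(\cos x_l-1)-w_l\sin x_l-a_l(\sin x_l-x_l),\\ U_{l+1}&=R(\delta_l)\big[U_l+(\sin x_l,\,1-\cos x_l)\big].\end{aligned}\tag{14}$$

The first holds for $l\ge1$. The second also holds for $l=0$, with $U_0=0$.

Now linearize, and take the time dependence to be $e^{i\xi t}$. Then $x_l=h_ly_l$ and $U_{l+1}=M_lU_l$, where

$$h_l=\frac1{a_l+i\xi},\qquad M_l(\xi)=R(\delta_l)S(h_l),\qquad S(h)=\begin{pmatrix}1&h\\0&1\end{pmatrix}.$$

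We write $P_{lj}(\xi)=M_{l-1}\cdots M_j$, with $P_{jj}=I$. These matrices have determinant one.

Put $\kappa_l=(i\xi h_l)^{1/2}$. For $\xi>0$ and $\tan\beta=a_l/\xi$, we have $\kappa_l=\sqrt{\cos\beta}\,e^{i\beta/2}$. Hence

$$(\mathrm{Im}\,\kappa_l)^2=\frac{\cos\beta\,(1-\cos\beta)}2\le\frac18,\qquad \frac{\mathrm{Im}\,\kappa_l}{\sqrt\xi}=\frac{\sin(\beta/2)}{(a_l^2+\xi^2)^{1/4}}.\tag{15}$$

The last expression decreases with $\xi$. Changing the sign of $\xi$ conjugates $\kappa_l$.

We use the symmetric splitting $e^{X/2}e^Ye^{X/2}=e^{X+Y}+O((\|X\|+\|Y\|)^3)$. Together with Eq. (12) and $h_{l+1}-h_l=O(a_l^{-3})$, it gives, uniformly in $\xi$,

$$S(h_{l+1}/2)\,M_l\,S(-h_l/2)=e^{J_l/a_l}+O(a_l^{-3}),\qquad J_l=\begin{pmatrix}0&-\kappa_l^2\\1&0\end{pmatrix}.\tag{16}$$

Also, $|\partial\kappa/\partial a|\le1/(2|a+i\xi|)$, so that

$$|\kappa_{l+1}-\kappa_l|\le Cd_l,\qquad d_l\equiv\frac1{a_l^3}+\frac1{a_l|a_l+i\xi|}.$$

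Fix $0<\mu\le1/4$. Let $g_l=|\mathrm{Im}\,\kappa_l|$ if $|\kappa_l|\ge\mu$, and $g_l=\mu$ otherwise. We claim that, for $1\le j\le l\le k-1$,

$$\|P_{lj}(\xi)\|\le C_\mu\exp\sum_{r=j}^{l-1}\Big(\frac{g_r}{a_r}+C_\mu d_r\Big).\tag{17}$$

To see this, use at step $l$ the norm $\mathcal N_l^2=|w|^2+\mu_l^2|y|^2$, where $\mu_l=\max(|\kappa_l|,\mu)$. Under the flow generated by $J_l$, the derivative of $\mathcal N_l^2$ is

$$2\,\mathrm{Re}\big[(\mu_l^2-\kappa_l^2)\bar wy\big]\le\frac{|\mu_l^2-\kappa_l^2|}{\mu_l}\,\mathcal N_l^2\le2g_l\,\mathcal N_l^2.$$

Thus $e^{J_l/a_l}$ has norm at most $e^{g_l/a_l}$. The error in Eq. (16) and the change from $\mu_l$ to $\mu_{l+1}$ cost a factor of at most $1+C_\mu d_l$. The matrices $S(\pm h/2)$ at the two ends are bounded. This proves Eq. (17).

### D. Stability under arbitrary disturbances

We now prove Result 2. In this subsection put $x_l=\theta_l-\theta_0-\phi_l$, and suppose that $|f_l|\le\epsilon$. Expanding the cosines in Eq. (2),

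$$\dot x_l=-a_lx_l+\sum_{j<l}\sin(\phi_j-\phi_l)\,x_j+I_l,\qquad |I_l|\le2\epsilon+2n\max_{j\le l}x_j^2.$$

We regard the $I_l$ as inputs to the linear system. The transfer function from $I_j$ to $x_l$ is $h_j$ if $l=j$. For $l>j$ it is $h_lh_j$ times the lower left entry of $P_{l,j+1}R(\delta_j)$.

Let $G_l=\sum_{1\le r<l}1/(\sqrt8\,a_r)$. The function $[s(1-s/k)]^{-1/2}$ is convex and bounds $1/a(s)$, so comparison with its integral gives $G_n\le G(n)$. Also, $\sum_{r<n}d_r\le C\sum_{r<n}a_r^{-2}\le C\ln n$. By Eqs. (15) and (17), with $\mu=1/4$, the transfer function is bounded by $n^Ce^{G_l-G_j}$ for all real $\xi$.

We use a standard inequality from control theory [12]. For a stable, strictly proper rational transfer function of degree at most $n$, the $L^1$ norm of the impulse response is at most $2n$ times the maximum modulus on the imaginary axis. Put

$$X(t)=\max_{1\le l\le n}\ \max_{t'\le t}\ e^{-G_l}|x_l(t')|.$$

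Then, for an absolute constant $C'$,

$$X\le n^{C'}\big(\epsilon+e^{G_n}X^2\big).$$

If $\epsilon e^{G_n}\le n^{-2C'-3}$, this inequality excludes the value $X=2n^{C'}\epsilon$. Since $X$ is continuous and starts at zero, it stays below that value. Therefore $|x_l|\le2n^{-C'-3}\le1/n$. This proves Result 2.

### E. Growth of the modulation

We now assume the hypotheses of Eq. (5). Constants may depend on $Q$ and $\eta$, and $\lambda$ is large.

With $\tan\beta=a(s)/\nu$, Eq. (15) gives

$$\gamma(s)=\frac1\nu\sqrt{\frac{\cos^3\beta}{2(1+\cos\beta)}},\tag{18}$$

which is a decreasing function of $a(s)$. Since $a(s)^2\le2s$,

$$\frac n{2\nu}\Big(1+\frac{2n}{\nu^2}\Big)^{-3/4}\le\Gamma(n)\le\frac n{2\nu}.$$

It follows that $n_*\asymp\lambda^2$.

We work in the range $1\le j\le l\le\bar n\equiv\min\{2n_*,(1-\eta/2)k\}$. There

$$a_l\asymp r_l\asymp\sqrt l,\qquad \gamma\asymp\frac1\lambda,\qquad\Gamma_{lj}\equiv\Gamma(l)-\Gamma(j)\asymp\frac{l-j}\lambda.$$

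The function $\gamma$ has at most two monotone pieces, so its sums and integrals differ by $O(1/\lambda)$.

#### 1. Harmonics

For $|\xi|\ge\nu$ we have $|\kappa_l|\ge c$ and $\sum_{l\le\bar n}d_l\le C$. Take $\mu$ small in Eq. (17), and use the monotonicity in Eq. (15). For every integer $p\ne0$ we obtain

$$\|P_{lj}(p\nu)\|\le Ce^{\sqrt{|p|}\,\Gamma_{lj}}.\tag{19}$$

For $p=0$ we use rotation invariance. By Eq. (10), the vectors $V_l=(-l/k,a_l)$, of length $r_l$, satisfy $M_l(0)V_l=V_{l+1}$. Put $W_l=R(\pi/2)V_l/r_l^2$. Since $\det M_l=1$,

$$M_l(0)W_l=W_{l+1}+t_lV_{l+1}$$

for some number $t_l$. Since $M_l^{\mathsf T}M_l=I+O(1/a_l)$, taking the scalar product with $V_{l+1}$ gives $t_l=O(l^{-3/2})$. Hence

$$\|P_{lj}(0)\|\le\frac{r_l}{r_j}+\frac{r_j}{r_l}+C\,\frac{r_lr_j(l-j)}{j^{3/2}}\le C\,\frac{\lambda^2}j\,e^{\Gamma_{lj}/2}.\tag{20}$$

#### 2. The fundamental

The linear response to Eq. (3) is $U_l^{\rm lin}=2\,\mathrm{Re}(u_le^{i\nu t})$, where

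$$u_l=(\hat w_l,\hat y_l)=P_{l1}(\nu)R(\delta_0)\Big(\frac{\epsilon}{2i\nu},\,0\Big).$$

We claim that

$$|u_l|\asymp\lambda\,e^{\Gamma(l)-\lambda},\tag{21}$$

$$\mathrm{Im}\big(\overline{\hat w_l}\,\hat y_l\big)\ge c|u_l|^2\quad\text{for }l\ge\lambda^{3/2}.\tag{22}$$

For $l\le l_0=\lceil\lambda\rceil$, the matrix $P_{l1}(\nu)$ is bounded by Eq. (19). Its inverse is bounded too, because the determinant is one. Since $|u_1|=\nu e^{-\lambda}/2$, Eq. (21) holds in this range.

The quantity $\mathrm{Im}(\overline{\hat w_l}\hat y_l)$ vanishes at $l=1$. It is preserved by real rotations, and $S(h_l)$ increases it by $\nu|h_l\hat y_l|^2$. Thus it is never negative.

Define $\zeta_l^\pm=\hat w_l+(h_l/2\mp i\kappa_l)\hat y_l$, so that $|\zeta_l^+|+|\zeta_l^-|\asymp|u_l|$. Eq. (16) gives

$$\zeta_{l+1}^\pm=e^{\mp i\kappa_l/a_l}\zeta_l^\pm+O(d_l|u_l|),\qquad |e^{\mp i\kappa_l/a_l}|=e^{\pm\gamma(l)}.$$

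At $l=l_0$ we have $\kappa_l=1+o(1)$ and $h_l=o(1)$. Therefore

$$|\zeta_l^+|^2-|\zeta_l^-|^2=4\,\mathrm{Im}(\overline{\hat w_l}\hat y_l)+o(|u_l|^2),$$

and the ratio $s_l=|\zeta_l^-/\zeta_l^+|$ is at most 2 there.

For $l\ge l_0$ we have $d_l=O(\lambda^{-3/2})$. As long as $s_l\le2$,

$$|\zeta_{l+1}^+|=e^{\gamma(l)+O(d_l)}|\zeta_l^+|,\qquad s_{l+1}\le(1-c/\lambda)s_l+C\lambda^{-3/2}.$$

The second relation keeps $s_l\le2$, and the first then proves Eq. (21).

For $l\ge\lambda^{3/2}$ we also get $s_l=O(\lambda^{-1/2})$, so $\hat w_l=-i\kappa_l\hat y_l+o(|u_l|)$. Since $\mathrm{Re}\,\kappa_l\ge c$, this proves Eq. (22).

#### 3. Nonlinear terms

For a function of period $T$ with Fourier coefficients $\hat x(p)$, put

$$\|x\|_\rho=\sum_p|\hat x(p)|\,\rho^{-|p|},\qquad 0<\rho\le1/2.$$

This norm is submultiplicative. We prove the following statement by the usual method of following a growing mode up to small fixed amplitude (compare [13]).

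*There is $c_0>0$ such that, if $n_*/2\le m\le\bar n$ and $|u_m|\le c_0\lambda$, a stable periodic solution of length $m-1$ exists and satisfies*

$$\|U_m-U_m^{\rm lin}\|_{1/2}\le C|u_m|^2/\lambda.\tag{23}$$

First consider one step of Eq. (14). Suppose that $\|U_l\|_\rho=sa_l$ with $s$ small. The operator $(\partial_t+a_l)^{-1}$ has norm $1/a_l$. On the ball $\|x_l\|_\rho\le2s$, the nonlinear terms in the first equation have norm $O(a_ls^2)$ and Lipschitz constant $O(a_ls)$.

The contraction principle therefore gives a real periodic solution $x_l=(\partial_t+a_l)^{-1}y_l+O(s^2)$. It is stable, since $\mathrm{Im}(Z_l\bar z_l)=a_l(1+O(s))$. The second equation becomes

$$U_{l+1}=M_lU_l+\mathcal R_{l+1},\qquad\|\mathcal R_{l+1}\|_\rho\le C\|U_l\|_\rho^2/l,\tag{24}$$

where $M_l$ acts on harmonic $p$ as $M_l(p\nu)$. The constants do not depend on $\rho$.

Now choose the increasing sequence $\rho_l=\frac12e^{-\Gamma_{ml}/2}$. By Eq. (21),

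$$b_l\equiv\|U_l^{\rm lin}\|_{\rho_l}\asymp|u_m|\,e^{-\Gamma_{ml}/2}.$$

We have $b_l/a_l\le Cc_0$ for all $l\le m$. Indeed, $a_l\asymp\lambda$ for $l\ge m/2$, while $e^{-\Gamma_{ml}/2}\le e^{-c\lambda}$ for $l<m/2$.

Since $\sqrt{|p|}-|p|/2\le1/2$, Eqs. (19) and (20) give

$$\|P_{lj}U\|_{\rho_l}\le C\,\frac{\lambda^2}j\,e^{\Gamma_{lj}/2}\,\|U\|_{\rho_j}.$$

Assume inductively that $\|U_j\|_{\rho_j}\le2b_j$ for $j<l$. By Eq. (24), $\|\mathcal R_j\|_{\rho_j}\le Cb_j^2/j$ for $2\le j\le l$. The same bound holds for $\mathcal R_1\equiv U_1-U_1^{\rm lin}$, because $\|x_0\|_{\rho_1}=b_1$. Since $U_l-U_l^{\rm lin}=\sum_{j\le l}P_{lj}\mathcal R_j$,

$$\begin{aligned}\|U_l-U_l^{\rm lin}\|_{\rho_l}&\le C\sum_{j\le l}\frac{\lambda^2}{j^2}\,e^{\Gamma_{lj}/2}\,b_j^2\\ &\le Cb_l|u_m|\sum_{j\le m}\frac{\lambda^2}{j^2}\,e^{-c(m-j)/\lambda}\le Cb_l\,\frac{|u_m|}\lambda.\end{aligned}$$

The last step uses $m\asymp\lambda^2$. For small $c_0$ the right side is at most $b_l$, which closes the induction. Taking $l=m$ proves Eq. (23).

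### F. Breakdown

We now show that an oscillation of fixed relative size cannot be passed on indefinitely. This argument assumes neither smallness nor stability.

Let a prime denote differentiation with respect to $\tau=\nu t$, and let $\|\cdot\|$ be the root mean square over a period. Put

$$q_l=Z_l/\nu,\qquad E_l=-\tfrac12\,\mathrm{Im}\langle\bar q_lq_l'\rangle.$$

Thus $2\pi E_l$ is the area that $q_l$ encloses, counted clockwise.

*For each $H\ge1$ there is $\sigma=\sigma(H)$ with the following property. If $\nu\ge1$, $m\ge1$ and $L=\lceil\sigma\nu\rceil$, no periodic solution of length $m+L$ satisfies all three of these conditions:*

- *(a) $\|q_l\|\le H$ for $m\le l\le m+L$;*
- *(b) $q_m$ is holomorphic for $|\mathrm{Im}\,\tau|<1/H$, with $|q_m'|\le H$ there;*
- *(c) $E_m\ge1/H$.*

Suppose there is such a solution. We derive incompatible lower and upper bounds on $\|q_{m+L}'\|$. In this subsection constants depend only on $H$.

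#### 1. Growth of the area

Fix $l\ge m$, and write $q_l\bar z_l=A+iB$, $v=\theta_l'$ and $e_l=\|v\|$. Eq. (2) reads $v=-l/(k\nu)-A$. Since $\langle v\rangle=0$, we have $\langle vA\rangle=-e_l^2$ and $e_l\le H$.

Insert $q_{l+1}=q_l+z_l/\nu$ into the definition of $E_{l+1}$, and integrate one cross term by parts. Using $\mathrm{Im}(\bar q_lz_l')=vA$, we find

$$E_{l+1}=E_l+e_l^2/\nu.\tag{25}$$

Next we bound $e_l$ from below. Direct differentiation gives

$$\mathrm{Im}(\bar q_lq_l')=AB'-BA'+v|q_l|^2,\qquad\mathrm{Im}(q_l'\bar z_l)=B'+vA.$$

Also, $\langle AB'-BA'\rangle=-2\langle vB'\rangle$. Combining these,

$$E_l=\big\langle v\,\mathrm{Im}(q_l'\bar z_l)\big\rangle+\big\langle v\,(A^2-\tfrac12|q_l|^2)\big\rangle-\frac l{k\nu}\,e_l^2.$$

Since $0\le A^2\le|q_l|^2$, the Cauchy–Schwarz inequality gives

$$E_l\le e_l\Big(\|q_l'\|+\tfrac12H\max|q_l|\Big).\tag{26}$$

Put $D_l=H+\nu^{-1}\sum_{m\le j<l}e_j$. Then $\|q_l'\|\le D_l$. Integrating $(|q_l|^2)'$ over a period shows that, for real $\tau$,

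$$|q_l|^2\le H^2+4\pi HD_l\le16HD_l.\tag{27}$$

With $H_1=2H^{3/2}$, define

$$\Phi(D)=D+H_1\sqrt D,\qquad\Psi(D)=(\sqrt D+H_1)^2.$$

Eqs. (26) and (27) imply that $E_l\le e_l\Phi(D_l)$. The function $\Psi$ is concave, and $d\ln\Psi/dD=1/\Phi$. Therefore, by Eq. (25),

$$\frac{E_{l+1}}{E_l}\ge1+\frac{e_l}{\nu\,\Phi(D_l)}\ge\frac{\Psi(D_{l+1})}{\Psi(D_l)}.$$

So $E_l/\Psi(D_l)$ never decreases. Since $\Phi\le\Psi$, it follows that

$$e_l\ge\frac{E_l}{\Psi(D_l)}\ge\frac1{H\,\Psi(H)}.$$

Eq. (25) now gives $E_{m+L}\ge c\sigma$. Since $E_l\le\frac12H\|q_l'\|$, we conclude that

$$\|q_{m+L}'\|\ge c\sigma.\tag{28}$$

#### 2. A limit on the harmonics

By (a), Eq. (28) requires harmonics of order $\sigma$. We show that they cannot be produced so quickly.

By Eq. (27) and $e_l\le H$, we have $1+|q_l|\le C_1\sqrt\sigma$ on the real axis. Put

$$Y=\frac{(\ln\sigma)^{3/2}}\sigma,\qquad\chi=\frac{(\ln\sigma)^{3/4}}\sigma,\qquad F_l(\tau)=4C_1\sqrt\sigma\,\exp\Big(\frac{\chi(l-m)}\nu+\frac{18|\mathrm{Im}\,\tau|}\chi\Big).$$

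For $m\le l\le m+L$ and $|\mathrm{Im}\,\tau|<Y$, we have $F_l\le\sigma^{1/2+o(1)}$ as $\sigma\to\infty$. Take $\sigma$ so large that $Y<1/H$, $F_l\le\sigma$ and $3YF_l\le1/2$ throughout this strip.

We claim that each $q_l$ is holomorphic in the strip, with $1+|q_l|\le F_l$. For $l=m$ this follows from (b). Suppose that it holds for $m\le j\le l$. Then $\theta_j$ obeys the holomorphic equation

$$\theta_j'=-\frac j{k\nu}-\frac12\Big(q_j(\tau)\,e^{-i\theta_j}+\overline{q_j(\bar\tau)}\,e^{i\theta_j}\Big),$$

where $j\le k$ by Eq. (13).

As long as $|\mathrm{Im}\,\theta_j|\le1$, the right side is bounded by $3F_j$. Continuing vertically from the real axis, $|\mathrm{Im}\,\theta_j|$ therefore stays below $1/2$. Thus $\theta_j$ extends to the whole strip, and $|z_j'|\le9F_j$ there. Summing a geometric series,

$$|q_{l+1}'|\le H+\frac9\nu\sum_{j=m}^lF_j\le H+\frac9\chi\,F_{l+1}.$$

Integrating vertically from the real axis,

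$$1+|q_{l+1}|\le C_1\sqrt\sigma+HY+\tfrac12F_{l+1}\le F_{l+1}.$$

This proves the claim.

The Fourier coefficients of $q_{m+L}$ are consequently bounded by $\sigma e^{-Y|p|}$. Split them at $p_0=4\ln\sigma/Y=4\sigma/\sqrt{\ln\sigma}$, and use (a) for the low harmonics:

$$\|q_{m+L}'\|\le Hp_0+\sigma\sum_{|p|>p_0}|p|\,e^{-Y|p|}\le\frac{4H\sigma}{\sqrt{\ln\sigma}}+O(1).$$

For large $\sigma$ this contradicts Eq. (28), which proves the statement.

### G. Thresholds

We can now prove Result 1. Suppose first that $n_*\le(1-\eta)k$, so that $\Gamma(n_*)=\lambda$. Take $m=\mathrm{int}(n_*-C_2\lambda)$, with $C_2$ a large constant. By Eq. (21), $|u_m|/\lambda$ lies between two positive constants, and the upper one tends to zero as $C_2$ grows.

Section IV E gives a stable periodic solution of length $m-1$. By fact (ii), almost all initial phases converge to it. For these, $N_e\ge m-1$.

For this solution, Eq. (23) gives

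$$E_m=-\frac{\langle w_my_m'\rangle}{\nu^2}=\frac2{\nu^2}\,\mathrm{Im}\big(\overline{\hat w_m}\,\hat y_m\big)+O\Big(\frac{|u_m|^3}{\lambda^3}\Big).$$

By Eq. (22), we can fix $C_2$ so large that $E_m$ is bounded below by a positive constant. Also, $\|U_m\|_{1/2}\le C\lambda$, so $q_m$ is holomorphic and $q_m'$ is bounded for $|\mathrm{Im}\,\tau|<1/2$.

We may therefore choose $H$, depending only on $Q$ and $\eta$, so that (b) and (c) hold and $H^2\ge2m/\nu^2$. Let $L=\lceil\sigma(H)\nu\rceil$. For large $\lambda$ we have $L\le m$.

Suppose that $N_e\ge m+L$. By fact (i), the limit set contains a periodic solution of length $m+L$. Its first $m-1$ components agree with our stable solution modulo $2\pi$, so it satisfies (b) and (c). The sum rule, Eq. (13), gives $\|q_l\|^2\le2m/\nu^2$, which is (a). This is impossible by Section IV F. Hence

$$m-1\le N_e<m+L,$$

which proves Eq. (6).

Suppose next that $n_*>(1-\eta)k$. Take $m=\mathrm{int}((1-2\eta)k)$. Then $\Gamma(m)\le\lambda-c\lambda$, so $|u_m|$ is exponentially small and Section IV E applies. For almost all initial phases, both $N_e$ and $n_*$ lie between $m-1$ and $k$. Since $\eta$ can be taken arbitrarily small, the two cases together prove Eq. (5).

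It remains to check that Eq. (8) is uniform in $k$. If $k<\lambda^2$, it follows from $N_e\le k$. Otherwise, note that $a(s)\le\sqrt s$ for $s\ge1$. By Eq. (18), $n_*$ then exceeds its value for $k=\infty$ by at most $O(1)$, and Eq. (5) applies. If $k/\lambda^2\to\infty$, then $a(s)/\sqrt s\to1$ uniformly for $0<s\le C\lambda^2$, which gives equality.

## V. Discussion

The eigenvalues of the locked state give no warning of this behavior. They are $-a_l$, so for $k=\infty$ each oscillator is held more tightly than the one before it. The loss of entrainment comes from Eqs. (13) and (25). The first fixes the mean square of the order parameter, while the second makes its enclosed area grow. The two can be reconciled only by harmonics higher than the system can generate.

Identical Type 2 oscillators behave differently. If $|\theta_0|\le b<\pi/2$, the box $|\theta_l|\le b$ is invariant, because the sine coupling points inward on each face. Starting in this box, the modulation is never amplified. It would be interesting to describe the change as $\alpha$ approaches $\pi/2$.

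Several questions are left open. We have not found the slip rate of the first unentrained oscillator, or described the oscillators behind it. For arbitrary disturbances and $k\gg\ln^2(1/\epsilon)$, the size of the group that is guaranteed to survive has order $\ln^2(1/\epsilon)$, but we have only placed the constant between $2$ and $2.77\ldots$

Finally, Result 1 does not cover modulation frequencies of order one. That case arises in the undisturbed model. With $n=\mathrm{int}(k)$, the leading group exerts a residual periodic drive of squared amplitude $(n+1)(k-n)/k$ on the slower oscillators, and this vanishes only at integer $k$. An extension to slow modulation might therefore determine the size of the second locked group seen in [1].
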